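\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pos}[1]{[#1]_+}

\title{Additive Security Games with One Homogeneous Player:\\ Matroid Structure and a Strongly Polynomial Oracle Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clanin and Bhattacharya classified the Nash equilibria of general-sum additive security games in which both players have homogeneous resources and singleton schedules. We remove this restriction for one of the players. When the attacker is homogeneous and the defender's pure strategies form a matroid, as they do for heterogeneous resources with singleton schedules, we characterize all equilibria and give one in closed form, through a weighted quantile of at most $m(m+1)/2$ indices on $m$ targets. We show that matroids are the only subset-closed defender families whose equilibria are interchangeable for all payoffs and all numbers of homogeneous attacker resources. When either player is homogeneous and the other has an arbitrary family of strategies given by a best-response oracle, we compute an exact equilibrium with a number of arithmetic operations and oracle calls polynomial in $m$ alone. Finally, if both players have heterogeneous resources, finding an equilibrium is PPAD-hard even with singleton schedules and fully protective resources.
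\end{abstract}

\noindent\textbf{Keywords:} Security games; Nash equilibrium; matroids; strongly polynomial algorithms.

\noindent\textbf{Subject Classification:} 91A68.

\section{Introduction}

In a security game, an attacker and a defender each distribute scarce resources over a common set of $m$ targets \cite{kiek}. The game is additive if a player's payoff is a sum of contributions from the attacked targets. Additivity allows mixed strategies to be replaced by marginal probabilities, but it does not by itself make equilibria easy to describe or to find. Much depends on three further features:
\begin{itemize}
\item whether the players' interests are exactly opposed;
\item whether the attacker strikes one target or several;
\item whether a player is \emph{homogeneous}, meaning free to choose any set of targets of a prescribed size, or is constrained by schedules and resource types.
\end{itemize}
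We study Nash equilibria of general-sum games in which several targets are attacked and at least one player is constrained.

Games between two homogeneous players are well understood. Korzhyk, Conitzer and Parr \cite{kcp11} gave a quadratic time algorithm and proved that equilibria are interchangeable. Emadi and Bhattacharya \cite{eb} analyzed the structure of the zero-sum case. Clanin and Bhattacharya \cite{cb} extended that analysis to general-sum games. Under a distinctness assumption on the payoffs, they sort equilibria into seven types, derive formulas for each type, and obtain an $O(m^3)$ algorithm. Their description rests on two constants, one for each player. The first direction they propose for future work is to carry the structural approach over to the tractable schedule structures of \cite{kcp10,lc}.

For constrained defenders, most results assume a single attacker resource. Equilibria are then interchangeable for every schedule structure \cite{kykct}, and Xu \cite{xu} proved that computing one is polynomially equivalent to the defender's best-response problem. Szeszl\'er \cite{sz} solved a zero-sum game on matroids in strongly polynomial time, and Hellerstein and Lidbetter \cite{hl} treated a zero-sum game on polymatroids. In both, the opponent chooses a single element.

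The closest work for several attacker resources is that of Wang and Shroff \cite{ws}. For a homogeneous attacker they state a polynomial time equivalence between Nash equilibrium and defender best response, argued through a saddle-point problem and the ellipsoid method. We therefore do not claim ordinary polynomial solvability of that case as new. Our algorithm adds an operation count that is independent of the payoffs, and it also applies when the attacker is the constrained player. Our proofs do not use their argument. In fact, Theorem~\ref{thm:inter} shows that the equilibria need not form a product set, so in general they are not the saddle points of any single function.

Our contributions are as follows.
\begin{enumerate}
\item For a homogeneous attacker and a matroid defender, we characterize all equilibria and give closed forms for one equilibrium and its payoffs (Theorem~\ref{thm:structure} and Appendix~\ref{app}). The setting of \cite{cb} is the case of a uniform matroid. One formula replaces the seven types, and no distinctness assumption is needed.
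\item For one homogeneous player and an arbitrary opponent given by a best-response oracle, we compute an exact equilibrium in strongly polynomial oracle time (Theorem~\ref{thm:alg}). This covers the tractable classes of \cite{kcp10,lc}, with any number of attacker resources.
\item For a homogeneous attacker and a subset-closed defender family, we prove that equilibria are always interchangeable if and only if the family is a matroid (Theorem~\ref{thm:inter}).
\item We show that the homogeneous player is needed in item 2: if both players have heterogeneous resources, the problem is PPAD-hard (Theorem~\ref{thm:hard}).
\end{enumerate}
We do not claim a faster algorithm for two homogeneous players.

Several of our tools are borrowed. Searching a one-parameter family of zero-sum games is the method of Adsul et al.\ \cite{adsul} for rank-1 games; see also \cite{gjm}. They use bisection. We use the line-intersection rule of Eisner and Severance \cite{es}, analyze it in the manner of Radzik \cite{radzik}, and solve each step with the preprocessing of Frank and Tardos \cite{ft}. The nested maximizers in Lemma~\ref{lem:index} come from the work of Topkis \cite{topkis} and Fujishige \cite{fuji}. Characterizations by matroids in the spirit of Theorem~\ref{thm:inter} are familiar from congestion games \cite{arv}.

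\subsection{Security Game Formulation}

Let $T=\{1,\dots,m\}$. The pure strategies of the attacker and the defender are nonempty families $\A,\D\subseteq 2^T$. An attacked target $i$ pays the players $U_a^c(i)$ and $U_d^c(i)$ if it is covered, and $U_a^u(i)$ and $U_d^u(i)$ otherwise. Payoffs are rational and, as in \cite{cb}, $U_a^c(i)\ge0$. We write
\[
u_i=U_a^u(i),\qquad a_i=U_a^u(i)-U_a^c(i)>0,\qquad d_i=U_d^c(i)-U_d^u(i)>0.
\]
Resources are \emph{fully protective} if $U_a^c=U_d^c=0$.

Let $P$ and $Q$ be the convex hulls of the incidence vectors of $\A$ and $\D$. Marginal probabilities $\alpha\in P$ and $\beta\in Q$ yield the expected payoffs
\begin{equation}\label{eq:pay}
v_a=\sum_i\alpha_i(u_i-a_i\beta_i),\qquad v_d=\sum_i\alpha_i\bigl(U_d^u(i)+d_i\beta_i\bigr).
\end{equation}
A pair $(\alpha,\beta)$ is an \emph{equilibrium} if each vector is a best response to the other. Equilibria are \emph{interchangeable} if $(\alpha,\beta')$ is an equilibrium whenever $(\alpha,\beta)$ and $(\alpha',\beta')$ are.

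The attacker is homogeneous if $\A$ consists of all sets of size $k_a$, where $1\le k_a<m$. In that case $P=\{\alpha\in[0,1]^m:\sum_i\alpha_i=k_a\}$. A homogeneous defender with $k_d$ resources is defined in the same way. The defender is a \emph{matroid defender} if $\D$ is the family of independent sets, or the family of bases, of a matroid. For example, if each resource can cover one target from its own list, the coverable sets form a transversal matroid.

We write $y(S)=\sum_{i\in S}y_i$ and $\pos{x}=\max\{x,0\}$, and $\circ$ denotes the coordinatewise product. A \emph{best-response oracle} for a family takes $y\ge 0$ and returns a member $S$ of the family that maximizes $y(S)$.

\section{Results}

Throughout this section one player is homogeneous. We begin with the structure of equilibria, and then turn to computation and multiplicity.

\subsection{Structural Analysis of Nash Equilibria}

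To treat both choices of homogeneous player at once, we allow $u$ to be arbitrary and give the defender a \emph{bonus} $e_i\ge0$ for covering $i$, whether or not $i$ is attacked. The defender then maximizes $\beta\cdot(e+d\circ\alpha)$. The original model has $e=0$.

\begin{observation}\label{obs:reverse}
A game with a homogeneous defender is equivalent to a game with a homogeneous attacker and a bonus.
\end{observation}

Indeed, put $x_i=1-\beta_i$, so that $\sum_ix_i=m-k_d$. By \eqref{eq:pay}, the defender chooses $x$ to maximize $\sum_ix_i(0-d_i\alpha_i)$, and the attacker chooses $\alpha$ to maximize $\sum_i\alpha_i(U_a^c(i)+a_ix_i)$. This is the bonus model with the roles exchanged and with $(u,a,d,e)$ replaced by $(0,d,a,U_a^c)$.

For the rest of Section 2 we therefore take the attacker to be homogeneous. Such an attacker selects the $k_a$ most profitable targets, which gives the following condition from \cite{kcp11}.

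\begin{observation}\label{obs:threshold}
A vector $\alpha\in P$ is a best response to $\beta$ if and only if there is a $c\in\R$ such that $\alpha_i=1$ whenever $u_i-a_i\beta_i>c$, and $\alpha_i=0$ whenever $u_i-a_i\beta_i<c$.
\end{observation}

We call such a $c$ a \emph{threshold} of the pair. It is the constant $c_1$ of \cite{cb}. Define
\[
\tau_i(c)=\frac{u_i-c}{a_i},\qquad h(y)=\max_{S\in\D}y(S),\qquad B=\prod_i[e_i,e_i+d_i],
\]
and, for $y\in B$ and $\beta\in Q$,
\[
F_c(y)=\tau(c)\cdot y-h(y),\qquad H_c(\beta)=\max_{y'\in B}\,(\tau(c)-\beta)\cdot y',\qquad V(c)=\max_{y\in B}F_c(y).
\]
The function $F_c$ is concave, so its maximizers over $B$ form a convex set.

\begin{lemma}\label{lem:param}
For every $c$ we have $\min_QH_c=V(c)$. A pair $(\alpha,\beta)\in P\times Q$ is an equilibrium with threshold $c$ if and only if $y=e+d\circ\alpha$ maximizes $F_c$ and $\beta$ minimizes $H_c$.
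\end{lemma}

\begin{proof}
The first claim is the minimax theorem for $(\tau(c)-\beta)\cdot y$ on $B\times Q$. For the second, consider
\begin{equation}\label{eq:sandwich}
F_c(y)\le(\tau(c)-\beta)\cdot y\le H_c(\beta).
\end{equation}
The left inequality is tight exactly when $\beta\cdot y=h(y)$, that is, when $\beta$ is a best response. The right inequality is tight exactly when $\alpha_i=1$ for $\tau_i(c)>\beta_i$ and $\alpha_i=0$ for $\tau_i(c)<\beta_i$. This is the condition of Observation~\ref{obs:threshold}. By the first claim, both are tight exactly when $y$ and $\beta$ are optimal.
\end{proof}

For the rest of this subsection, let $e=0$ and let the defender be a matroid defender with rank function $f$. We use three facts due to Edmonds \cite{edmonds}.
\begin{enumerate}[(E1)]
\item For $y\ge0$ we have $h(y)=\int_0^\infty f(\{i:y_i>\theta\})\,d\theta$.
\item The independence polytope is $\{\beta\ge0:\beta(S)\le f(S)\text{ for all }S\}$. It contains $Q$, and each of its points is dominated by a point of $Q$.
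\item For $t\ge0$, the points $\beta\le t$ of that polytope form a polymatroid with rank function $f_t(X)=\min_{S\subseteq X}\{f(S)+t(X\setminus S)\}$. This polymatroid contains the greedy vector, whose $\ell$th entry is $f_t(\{1,\dots,\ell\})-f_t(\{1,\dots,\ell-1\})$.
\end{enumerate}

Number the targets so that $d_1\ge\dots\ge d_m$. Put $d_{m+1}=0$, $\delta_\ell=d_\ell-d_{\ell+1}$ and $T_\ell=\{1,\dots,\ell\}$. Let
\[
g_c(S)=\sum_{i\in S}\tau_i(c)-f(S),\qquad G_\ell(c)=\max_{S\subseteq T_\ell}g_c(S),\qquad G_0=0.
\]
The function $g_c$ is supermodular. For $1\le i\le\ell\le m$ define the \emph{index}
\begin{equation}\label{eq:index}
\rho_{i\ell}=\max_{S:\ i\in S\subseteq T_\ell}\ \ \min_{R\subseteq S\setminus\{i\}}\ \frac{\sum_{j\in S\setminus R}u_j/a_j-f(S)+f(R)}{\sum_{j\in S\setminus R}1/a_j}.
\end{equation}
The indices do not depend on $k_a$, and \eqref{eq:index} shows that $\rho_{i\ell}$ is nondecreasing in $\ell$.

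\begin{lemma}\label{lem:index}
The largest and the smallest maximizers of $g_c$ among subsets of $T_\ell$ are
\[
\overline X_\ell(c)=\{i\le\ell:\rho_{i\ell}\ge c\}\qquad\text{and}\qquad\underline X_\ell(c)=\{i\le\ell:\rho_{i\ell}>c\}.
\]
Moreover, $G_\ell(c)=\sum_{i\le\ell}\pos{\rho_{i\ell}-c}/a_i$.
\end{lemma}

\begin{proof}
The quotient in \eqref{eq:index} is at least $c$ exactly when $g_c(S)\ge g_c(R)$. Thus $\rho_{i\ell}\ge c$ if and only if some $S$ with $i\in S\subseteq T_\ell$ satisfies $g_c(S)\ge g_c(R)$ for all $R\subseteq S\setminus\{i\}$. Any maximizer containing $i$ is such a set. Conversely, given such an $S$ and a maximizer $X$ that omits $i$, we have
\[
g_c(S\cup X)\ge g_c(X)+g_c(S)-g_c(S\cap X)\ge g_c(X),
\]
so $S\cup X$ is a maximizer containing $i$. By supermodularity, maximizers are closed under union. Hence $\overline X_\ell(c)$ is the largest one.

Now let $X$ and $X'$ be maximizers for $c$ and for $c'>c$, respectively. Then
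\[
0\ge g_c(X\cup X')-g_c(X)\ge g_c(X')-g_c(X\cap X')\ge(c'-c)\sum_{j\in X'\setminus X}\frac1{a_j},
\]
where the last step uses $g_{c'}(X')\ge g_{c'}(X\cap X')$. Hence $X'\subseteq X$. For $c'$ slightly above $c$ we have $\overline X_\ell(c')=\underline X_\ell(c)$. This set therefore lies in every maximizer for $c$, and letting $c'\downarrow c$ shows that it is a maximizer itself.

Finally, both sides of the formula for $G_\ell$ are continuous and vanish for large $c$. Away from the indices, both have slope $-\sum_{i\in\overline X_\ell(c)}1/a_i$.
\end{proof}

Give the index $\rho_{i\ell}$ the weight $\delta_\ell/d_i$, and define
\[
\overline\alpha_i(c)=\sum_{\ell\ge i:\ \rho_{i\ell}\ge c}\frac{\delta_\ell}{d_i},\qquad
\underline\alpha_i(c)=\sum_{\ell\ge i:\ \rho_{i\ell}>c}\frac{\delta_\ell}{d_i}.
\]
Put $\overline W=\sum_i\overline\alpha_i$ and $\underline W=\sum_i\underline\alpha_i$. The weights belonging to each target sum to $1$, so the total weight is $m$. Hence the weighted quantile
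\[
c^*=\max\{c:\overline W(c)\ge k_a\}
\]
exists, is one of the indices, and satisfies $\underline W(c^*)<k_a\le\overline W(c^*)$.

\begin{theorem}\label{thm:structure}
Consider a game with a homogeneous attacker and a matroid defender.
\begin{enumerate}[(i)]
\item A number $c$ is a threshold of some equilibrium if and only if $\underline W(c)\le k_a\le\overline W(c)$.
\item A pair $(\alpha,\beta)\in P\times Q$ is an equilibrium with threshold $c$ if and only if, for every $\ell$ with $\delta_\ell>0$,
\begin{align}
g_c(\{i:d_i\alpha_i>\theta\})&=G_\ell(c)\qquad\text{for all }\theta\in[d_{\ell+1},d_\ell),\label{eq:alpha}\\
\sum_{i\le\ell}\pos{\tau_i(c)-\beta_i}&=G_\ell(c).\label{eq:beta}
\end{align}
Every such pair satisfies $\underline\alpha(c)\le\alpha\le\overline\alpha(c)$.
\item With all functions evaluated at $c^*$, put
\[
\alpha^*=\underline\alpha+\frac{k_a-\underline W}{\overline W-\underline W}\,(\overline\alpha-\underline\alpha),\qquad
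\beta^\circ_\ell=\pos{\tau_\ell}-G_\ell+G_{\ell-1}.
\]
There is a $\beta^*\in Q$ with $\beta^*\ge\beta^\circ$, and $(\alpha^*,\beta^*)$ is an equilibrium for every such $\beta^*$. If $\D$ is the family of independent sets, one may take $\beta^*=\beta^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $c$. For $y\in B$ let $S_\theta=\{i:y_i>\theta\}$. If $\theta\ge d_{\ell+1}$, then $S_\theta\subseteq T_\ell$. By (E1),
\begin{equation}\label{eq:layers}
F_c(y)=\sum_{\ell=1}^m\int_{d_{\ell+1}}^{d_\ell}g_c(S_\theta)\,d\theta\le\sum_{\ell=1}^m\delta_\ell G_\ell(c).
\end{equation}
The map $\theta\mapsto S_\theta$ is a right-continuous step function. So equality holds exactly when $S_\theta$ is a maximizer on $T_\ell$ for every $\ell$ and every $\theta\in[d_{\ell+1},d_\ell)$.

Take $y=d\circ\overline\alpha(c)$. Since $\rho_{i\ell}$ is nondecreasing in $\ell$, we have $y_i=d_{\ell(i)}$, where $\ell(i)$ is the least $\ell\ge i$ with $\rho_{i\ell}\ge c$, or $m+1$ if there is none. For $\theta\in[d_{\ell+1},d_\ell)$ it follows that
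\[
S_\theta=\{i:\ell(i)\le\ell\}=\overline X_\ell(c).
\]
By Lemma~\ref{lem:index}, equality holds in \eqref{eq:layers}. The same argument applies to $\underline\alpha(c)$ and $\underline X_\ell(c)$. Therefore
\begin{equation}\label{eq:V}
V(c)=\sum_\ell\delta_\ell G_\ell(c),
\end{equation}
and the maximizers $y=d\circ\alpha$ of $F_c$ are described by \eqref{eq:alpha}. Any maximizer satisfies $\underline X_\ell(c)\subseteq S_\theta\subseteq\overline X_\ell(c)$ on $[d_{\ell+1},d_\ell)$. Integrating over $\theta$ gives $\underline\alpha(c)\le\alpha\le\overline\alpha(c)$.

The maximizers form a convex set, so the values of $\sum_i\alpha_i$ on them fill the interval $[\underline W(c),\overline W(c)]$. With Lemma~\ref{lem:param}, this proves (i).

For the defender, we have
\[
H_c(\beta)=\sum_id_i\pos{\tau_i-\beta_i}=\sum_\ell\delta_\ell\sum_{i\le\ell}\pos{\tau_i-\beta_i}.
\]
For $\beta\in Q$ and $S\subseteq T_\ell$, the inner sum is at least $\tau(S)-\beta(S)\ge g_c(S)$, by (E2). Thus
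\begin{equation}\label{eq:lower}
\sum_{i\le\ell}\pos{\tau_i-\beta_i}\ge G_\ell(c)\qquad\text{for all }\ell.
\end{equation}
Since $\min_QH_c=V(c)$, equation \eqref{eq:V} shows that the minimizers are described by \eqref{eq:beta}. This proves (ii).

For (iii), let $c=c^*$ and apply (E3) with $t_i=\pos{\tau_i}$. Removing from a set the targets with $\tau_i<0$ does not increase its rank. Hence
\[
f_t(T_\ell)=t(T_\ell)-\max_{S\subseteq T_\ell}\{t(S)-f(S)\}=t(T_\ell)-G_\ell.
\]
So $\beta^\circ$ is the greedy vector. It lies in the independence polytope and satisfies $0\le\beta^\circ\le t$. In particular, $\beta^*$ exists by (E2), and
\[
\sum_{i\le\ell}\pos{\tau_i-\beta_i^*}\le\sum_{i\le\ell}(t_i-\beta_i^\circ)=G_\ell.
\]
Together with \eqref{eq:lower}, this gives \eqref{eq:beta} for every $\ell$. Finally, $\alpha^*\in P$, and $d\circ\alpha^*$ is a convex combination of two maximizers of $F_{c^*}$. Lemma~\ref{lem:param} completes the proof.
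\end{proof}

\begin{remark}
In the setting of \cite{cb} we have $f(S)=\min\{|S|,k_d\}$, and so
\[
G_\ell=\max\Bigl\{\sum_{i\le\ell}\pos{\tau_i-1},\ \sum_{i\le\ell}\pos{\tau_i}-k_d\Bigr\}.
\]
The second term minus the first is nondecreasing in $\ell$. The maximum therefore switches at most once, which accounts for the single defender constant $c_2$ of \cite{cb}. For other matroids no such constant need exist, as the next example shows.
\end{remark}

\begin{example}
Let one defender resource serve $\{1,3\}$ and another serve $\{2,4\}$. Take $u=a=(2,6,2,6)$, $d=(4,3,2,1)$ and $k_a=2$. The indices are
\[
\rho_{24}=\rho_{44}=3,\qquad\rho_{13}=\rho_{14}=\rho_{33}=\rho_{34}=1,\qquad\rho_{11}=\rho_{12}=\rho_{22}=\rho_{23}=0.
\]
Thus $\overline W(3)=4/3$ and $\overline W(1)=17/6$, so $c^*=1$. Theorem~\ref{thm:structure} gives
\[
\alpha^*=\left(\tfrac29,\tfrac13,\tfrac49,1\right),\qquad\beta^*=\left(\tfrac12,\tfrac56,\tfrac12,\tfrac16\right).
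\]
Both marginals are fractional on targets $1$ and $2$, yet $d_1\alpha_1^*=8/9$ and $d_2\alpha_2^*=1$ differ.
\end{example}

\begin{remark}
All indices can be found with $O(m^2)$ submodular function minimizations, by the decomposition method of \cite{fuji}. Fix $\ell$ and start from the pair $\emptyset\subset T_\ell$. Given a pair $X\subset X'$, maximize $g_c$ at the value $c$ where $g_c(X)=g_c(X')$. If both sets are maximizers, every member of $X'\setminus X$ has index $c$. Otherwise the maximizer lies strictly between them, and we recurse on the two resulting pairs. This takes fewer than $2\ell$ steps.
\end{remark}

\subsection{Computing Nash Equilibria}

We now allow an arbitrary family $\D$ and a bonus $e\ge0$. For $y\in B$ put $\mu(y)=\sum_i(y_i-e_i)/d_i$. By Lemma~\ref{lem:param}, we need a value $c$ and a maximizer $y$ of $F_c$ with $\mu(y)=k_a$. We first solve the problem for a fixed $c$, using two published results.
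\begin{enumerate}
\item[(FT)] \cite{ft} Given $w\in\mathbb Q^n$ and a positive integer $N$, one can find an integer vector $\bar w$, with entries of $\mathrm{poly}(n,\log N)$ bits, such that $\nu\cdot w$ and $\nu\cdot\bar w$ have the same sign for all integer vectors $\nu$ with $\|\nu\|_1<N$. This takes $\mathrm{poly}(n,\log N)$ arithmetic operations on numbers of polynomial size.
\item[(GLS)] \cite[Lemma 6.5.15]{gls} Suppose a linear program with a finite optimum is given by a separation routine. Then a basic optimal dual solution, supported on inequalities returned by the routine, can be found in oracle time polynomial in the dimension and in the encoding lengths of the objective and of a single inequality.
\end{enumerate}

Maximizing $F_c$ is the same as maximizing the objective $\omega=(\tau(c),-1)$ over
\[
Y=\{(y,z):y\in B,\ \ y(S)-z\le0\text{ for all }S\in\D\}.
\]

\begin{lemma}\label{lem:lp}
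For rational $c$, one can find an optimal vertex $(y,h(y))$ of $Y$ and a minimizer $\beta$ of $H_c$ with $\mathrm{poly}(m)$ arithmetic operations and oracle calls. The vector $\beta$ is given as a mixture of at most $m+1$ members of $\D$. The oracle receives only weights of $\mathrm{poly}(m)$ bits.
\end{lemma}

\begin{proof}
Let $n=m+1$. The constraint matrix of $Y$ has rank $n$ and entries in $\{0,\pm1\}$, so its subdeterminants are at most $n!$ in absolute value. Consider a basis, that is, a set of $n$ linearly independent constraints. By Cramer's rule, after multiplication by the absolute value of its determinant:
\begin{itemize}
\item each dual multiplier has the form $\nu\cdot\omega$, where $\nu\neq0$ is an integer vector with $\|\nu\|_\infty\le n!$;
\item the slack of each constraint at the basic solution has the form $\nu\cdot(e,d)$, where $\nu$ is an integer vector with $\|\nu\|_\infty\le3\,n!$.
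\end{itemize}
These vectors $\nu$ depend only on the constraint matrix. Apply (FT) with $N=6n\cdot n!$ to $(e,d)$ and to $\omega$, obtaining $(\bar e,\bar d)$ and $\bar\omega$. Then $\bar e\ge0$ and $\bar d>0$, and the same bases are primal feasible for $(e,d)$ and for $(\bar e,\bar d)$.

To remove dual degeneracy, let $\Lambda=n!+1$ and
\[
\hat\omega=\Lambda^n\bar\omega+(1,\Lambda,\dots,\Lambda^{n-1}).
\]
For an integer vector $\nu\ne0$ with $\|\nu\|_\infty\le n!$, we have $0<|\nu\cdot(1,\Lambda,\dots,\Lambda^{n-1})|<\Lambda^n$. Thus $\nu\cdot\hat\omega\ne0$, and $\nu\cdot\hat\omega>0$ implies $\nu\cdot\omega\ge0$. The last entry of $\hat\omega$ is negative, so the program with data $(\bar e,\bar d,\hat\omega)$ has a finite optimum.

These data have $\mathrm{poly}(m)$ bits. To separate a point, we test the box constraints and, if they hold, call the oracle on $y\ge0$. So (GLS) gives a basic optimal dual solution in $\mathrm{poly}(m)$ oracle time. No basis has a zero multiplier for $\hat\omega$, so the support of this solution is an entire basis. By complementary slackness, that basis is primal feasible. The sign properties above make it primal and dual feasible for the original data $(e,d,\omega)$.

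Solve the two linear systems of this basis with the original data. This yields an optimal vertex $(y,z)$, necessarily with $z=h(y)$, and nonnegative multipliers. The multipliers $\lambda_S$ of the constraints $y(S)-z\le0$ sum to $1$, as the $z$-coordinate of $\omega$ shows. Put $\beta=\sum_S\lambda_S\mathbf 1_S$. Complementary slackness makes both inequalities in \eqref{eq:sandwich} tight, so $\beta$ minimizes $H_c$.
\end{proof}

For fixed $y$, the value $F_c(y)=b(y)-c\,s(y)$ is affine in $c$, where
\[
b(y)=\sum_i\frac{u_i}{a_i}\,y_i-h(y),\qquad s(y)=\sum_i\frac{y_i}{a_i}.
\]
Our algorithm maintains two such lines and tests the point where they cross.

\begin{algorithm}[Equilibrium Computation]\label{alg}\leavevmode
\begin{enumerate}
\item Set $c_L=\min_i(u_i-a_i)-1$ and $c_R=\max_iu_i+1$. Use Lemma~\ref{lem:lp} to find maximizers $y_L$ of $F_{c_L}$ and $y_R$ of $F_{c_R}$.
\item Let $c$ solve $F_c(y_L)=F_c(y_R)$. Use Lemma~\ref{lem:lp} to find $y$ and $\beta$ for this $c$.
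\item If $F_c(y)=F_c(y_L)$, let $y^*$ be the convex combination of $y_L$ and $y_R$ with $\mu(y^*)=k_a$. Output $\alpha_i=(y_i^*-e_i)/d_i$ and $\beta$, and stop.
\item If $\mu(y)\ge k_a$, replace $(c_L,y_L)$ by $(c,y)$. Otherwise replace $(c_R,y_R)$ by $(c,y)$. Return to step 2.
\end{enumerate}
\end{algorithm}

We measure progress by the three quantities
\[
\sigma=s(y_L)-s(y_R),\qquad\gamma_L=F_{c_L}(y_L)-F_{c_L}(y_R),\qquad\gamma_R=F_{c_R}(y_R)-F_{c_R}(y_L).
\]

\begin{lemma}\label{lem:progress}
At the start of each iteration, $c_L<c_R$, the points $y_L$ and $y_R$ maximize $F_{c_L}$ and $F_{c_R}$, $\mu(y_L)\ge k_a>\mu(y_R)$, and $\sigma>0$. If the iteration does not stop, then $\gamma_L,\gamma_R>0$ at its start, none of $\sigma,\gamma_L,\gamma_R$ increases, and one of them is at least halved.
\end{lemma}

\begin{proof}
Initially $\tau_i(c_L)>1$ and $\tau_i(c_R)<0$ for all $i$. So $F_{c_L}$ is strictly increasing and $F_{c_R}$ is strictly decreasing in each coordinate. Hence $y_L=e+d$ and $y_R=e$, and the invariants hold.

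Assume they hold at the start of an iteration. The function $t\mapsto F_t(y_L)-F_t(y_R)$ has slope $-\sigma$. It equals $\gamma_L\ge0$ at $c_L$ and $-\gamma_R\le0$ at $c_R$. Its root $c$ therefore satisfies
\[
\gamma_L=\sigma(c-c_L),\qquad\gamma_R=\sigma(c_R-c).
\]
If $c$ is an endpoint, then $y_L$ and $y_R$ both maximize $F_c$, and the algorithm stops. So in an iteration that does not stop, $c_L<c<c_R$ and $\gamma_L,\gamma_R>0$. The line of $y$ lies strictly above both old lines at $c$. It lies weakly below the line of $y_L$ at $c_L$, and weakly below that of $y_R$ at $c_R$. Hence $s(y_R)<s(y)<s(y_L)$, and the invariants persist.

Suppose the right endpoint is replaced; the other case is symmetric. The new quantities satisfy $0<\sigma'<\sigma$ and $\gamma_R'=F_c(y)-F_c(y_L)>0$. Also,
\[
\gamma_L'=\sigma'(c-c_L)-\gamma_R'\le\gamma_L.
\]
Since $y_R$ is optimal at the old endpoint $c_R$,
\[
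\gamma_R'+\sigma'(c_R-c)=F_{c_R}(y)-F_{c_R}(y_L)\le\gamma_R.
\]
Dividing by $\gamma_R=\sigma(c_R-c)$ gives $\gamma_R'/\gamma_R+\sigma'/\sigma\le1$. Both ratios are positive, so both are below $1$, and one is at most $1/2$.
\end{proof}

Halving alone would give a bound that depends on the size of the payoffs. To remove this dependence, call an interval $[2^t,2^{t+1})$ with $t\in\mathbb Z$ a \emph{scale}. The first assertion below is a form of a lemma of Goemans reported in \cite{radzik}. We include a proof.

\begin{lemma}\label{lem:scales}
Fix $\zeta\in\R^N$ and an integer $C\ge2$. The positive numbers $\nu\cdot\zeta$, for integer vectors $\nu$ with $\|\nu\|_\infty\le C$, meet $O(N\log(NC))$ scales. The quotients of two such numbers meet $O(N^2\log^2(NC))$ scales.
\end{lemma}

\begin{proof}
List the scales that are met in decreasing order, and choose one number from every second scale. This gives positive numbers $\nu^1\cdot\zeta,\dots,\nu^q\cdot\zeta$, each at least twice the next. The system
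\[
(\nu^j-2\nu^{j+1})\cdot x\ge0\quad(1\le j<q),\qquad\nu^q\cdot x=1
\]
is solved by a multiple of $\zeta$. Its coefficients are integers bounded by $3C$. Applying Cramer's rule to a minimal face gives a solution with $\|x\|_\infty\le N!\,(3C)^N$. Hence
\[
2^{q-1}\le\nu^1\cdot x\le NC\cdot N!\,(3C)^N,
\]
which proves the first assertion. The quotient of numbers in scales $t$ and $t'$ lies in scale $t-t'$ or $t-t'-1$, which proves the second.
\end{proof}

\begin{theorem}\label{thm:alg}
Suppose that one player is homogeneous and that the other player's family of pure strategies is given by a best-response oracle. Then an exact Nash equilibrium, with mixed strategies of support at most $m+1$, can be computed with a number of arithmetic operations and oracle calls polynomial in $m$ alone. All intermediate numbers have size polynomial in the input size, and the oracle receives only weights of $\mathrm{poly}(m)$ bits.
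\end{theorem}

\begin{proof}
By Observation~\ref{obs:reverse}, we may run Algorithm~\ref{alg}. When it stops, $y_L$ and $y_R$ both maximize $F_c$, and hence so does $y^*$. The output is an equilibrium by Lemma~\ref{lem:param}.

To count iterations, let $\zeta$ list all monomials of degree at most four in the following $4m+2$ numbers: $e_i$, $d_i$, $u_i/a_i$ and $1/a_i$ for $i\in T$, and the initial values of $c_L$ and $c_R$. Then $\zeta$ has $N=O(m^4)$ entries. Call an integer \emph{small} if its absolute value is $2^{O(m\log m)}$.

By Cramer's rule, the coordinates of a vertex $(y,h(y))$ of $Y$ are linear forms in $(e,d)$ with small integer coefficients, divided by a common small integer. So $b(y)$ and $s(y)$ are polynomials of degree at most two in our $4m+2$ numbers, with small integer coefficients, divided by a small integer. At any time, each of $c_L$ and $c_R$ either has its initial value or equals
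\[
\frac{b(y')-b(y'')}{s(y')-s(y'')}
\]
for two vertices. Furthermore,
\[
\gamma_L=b(y_L)-b(y_R)-c_L\sigma,\qquad\gamma_R=b(y_R)-b(y_L)+c_R\sigma.
\]
After clearing denominators, each of $\sigma,\gamma_L,\gamma_R$ therefore has the form $(\nu\cdot\zeta)/(\nu'\cdot\zeta)$, where $\nu$ and $\nu'$ have small integer entries. The bound on these entries does not depend on the iteration, because each quantity is determined by at most four vertices.

By Lemma~\ref{lem:scales}, the positive values of the three quantities lie in $O(m^{10}\log^2m)$ scales. By Lemma~\ref{lem:progress}, none of them ever increases, and every iteration except possibly the last two moves one of them to a lower scale. So there are $O(m^{10}\log^2m)$ iterations, each handled by Lemma~\ref{lem:lp}. The same expressions show that all numbers keep polynomial size.

Lemma~\ref{lem:lp} supplies the mixed strategy for $\beta$. For $\alpha$, lay half-open intervals of lengths $\alpha_1,\dots,\alpha_m$ end to end on $[0,k_a)$. Draw $\theta$ uniformly from $[0,1)$, and select the intervals containing $\theta,\theta+1,\dots,\theta+k_a-1$. This standard procedure selects $k_a$ distinct targets, has marginals $\alpha$, and produces at most $m$ different sets.
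\end{proof}

Since the oracle sees only short numbers, it need not be strongly polynomial itself.

\begin{corollary}
If one player is homogeneous and the other player's best-response problem is solvable in polynomial time, then a Nash equilibrium can be computed in strongly polynomial time.
\end{corollary}

The corollary applies, for instance, to heterogeneous resources with singleton schedules, to homogeneous resources with schedules of size at most two \cite{kcp10}, and to the tractable graph classes of \cite{lc}. For these classes a Stackelberg equilibrium with one attacker resource is computable in polynomial time, so they have polynomial time oracles by the equivalence in \cite{xu}. That equivalence also shows that a polynomial time oracle for the defender is necessary, already when $k_a=1$.

\subsection{Uniqueness and Multiplicity of Nash Equilibria}

We return to $e=0$. Interchangeability is known for a homogeneous defender and any $k_a$ \cite{kcp11}, and for any defender when $k_a=1$ \cite{kykct}. We determine exactly which subset-closed families have the property for every $k_a$.

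\begin{theorem}\label{thm:inter}
Let the attacker be homogeneous.
\begin{enumerate}[(i)]
\item For a matroid defender, equilibria are interchangeable. If two distinct numbers occur as equilibrium thresholds, the attacker's equilibrium vector is unique.
\item If $\D$ is closed under subsets and is not a matroid, then for some $k_a$ and some payoffs the game has two pure equilibria that are not interchangeable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be equilibria with thresholds $c\le c'$. If $c=c'$, they are interchangeable by Lemma~\ref{lem:param}. If $c<c'$, Theorem~\ref{thm:structure}(ii) gives
\[
\alpha'\le\overline\alpha(c')\le\underline\alpha(c)\le\alpha.
\]
Both vectors sum to $k_a$, so $\alpha=\alpha'$, and interchangeability is immediate. The threshold of any further equilibrium differs from $c$ or from $c'$, so its attack vector is also $\alpha$.

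(ii) Since $\D$ is not a matroid, there are $I,J\in\D$ with $|I|<|J|$ such that $I\cup\{j\}\notin\D$ for all $j\in J\setminus I$. Choose such a pair with $|I\setminus J|$ as small as possible. As $\D$ is closed under subsets, $I\setminus J\ne\emptyset$. Label one of its elements $1$, and put $Z=I\setminus\{1\}$. By minimality, $Z$ can be augmented from $J$ twice in succession. Label the added elements $2$ and $3$; both lie in $J\setminus I$. Then
\[
Z\cup\{1\},\ Z\cup\{2,3\}\in\D,\qquad Z\cup\{1,2\},\ Z\cup\{1,3\}\notin\D.
\]
Take $k_a=|Z|+2<m$, and choose payoffs as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Target&in $Z$&$1$&$2$&$3$&other\\\hline
$U_a^u$&8&8&5&6&2\\\hline
$U_a^c$&7&7&4&3&1\\\hline
$d$&3&2&3&1&3\\\hline
\end{tabular}
\end{center}

Against the defense $Z\cup\{1\}$, the attacker's unique best response is $Z\cup\{1,3\}$. No member of $\D$ covers this whole set, so the defender does best to omit its cheapest member, target $3$. Hence this pair is an equilibrium.

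Against the defense $Z\cup\{2,3\}$, the attacker's unique best response is $Z\cup\{1,2\}$. Again the defender cannot cover the whole set, and its cheapest member is target $1$. Hence this pair is also an equilibrium. The two attacks are different unique best responses, so the equilibria cannot be interchanged.
\end{proof}

The smallest instance of (ii) has three targets, two attacker resources, and one defender resource with the schedules $\{1\}$ and $\{2,3\}$ and their subsets. Thus an equilibrium selection problem already arises with schedules of size two.

\section{Heterogeneous Resources for Both Players}

In Section 2, a single number $c$ summarized the homogeneous player's incentives. We now show that when neither player is homogeneous, even the simplest constraints can express every bimatrix game. Here each resource has a list of targets and must be assigned to exactly one of them. The lists of each player are disjoint, so $\A$ and $\D$ are the bases of partition matroids and best responses are trivial to compute.

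\begin{theorem}\label{thm:hard}
From any $n\times n$ bimatrix game with $n\ge2$, one can construct in polynomial time a security game of this kind, with $n^2+2n$ targets and fully protective resources, whose equilibria $(\alpha,\beta)$ are in bijection with those of the bimatrix game. The bijection is computable in polynomial time. In particular, finding an equilibrium of such security games is PPAD-hard.
\end{theorem}

\begin{proof}
After affine changes of the payoffs, the row player maximizes a positive matrix $R$ and the column player minimizes a matrix $K$ with entries in $[3n,3n+1]$. For $1\le i,j\le n$ put
\[
r_i=1+\sum_jR_{ij},\qquad\kappa_j=1+\sum_iK_{ij},\qquad\varepsilon_j=\frac{n-1}{\kappa_j},\qquad M_{ij}=\frac{R_{ij}}{r_i},\qquad N_{ij}=\varepsilon_jK_{ij}.
\]
Since $\kappa_j-(n-1)K_{ij}\ge1+3n^2-(n-1)(3n+1)=2n+2$, we have
\begin{equation}\label{eq:ids}
\sum_jM_{ij}=1-\frac1{r_i},\qquad\sum_i(1-N_{ij})=1+\varepsilon_j,\qquad1-N_{ij}>2\varepsilon_j.
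\end{equation}
The last inequality and $K_{ij}/(3n)<2$ give
\begin{equation}\label{eq:interior}
0\le\xi\le\frac1{3n}\quad\Longrightarrow\quad1-N_{ij}(1+\xi)>0.
\end{equation}

The targets are the pairs $(i,j)\ne(0,0)$ with $0\le i,j\le n$. For each $i\ge1$, the attacker has a resource whose list is row $i$. For each $j\ge1$, the attacker has a resource whose only target is $(0,j)$, and the defender has a resource whose list is column $j$. Thus $\alpha_{0j}=1$ and $\beta_{i0}=0$ always. Resources are fully protective. For $i,j\ge1$ set $U_a^u(i,j)=1/N_{ij}$ and $U_d^u(i,j)=-1/M_{ij}$. On the remaining targets set $U_a^u=1$ and $U_d^u=-1$.

A pair $(\alpha,\beta)$ is an equilibrium exactly when every resource uses only its best targets. Given an equilibrium, let $1+\xi_i$ be the best payoff available to the resource of row $i$, and let $1+\eta_j$ be the best gain from coverage available to the resource of column $j$. The targets $(i,0)$ and $(0,j)$ show that $\xi,\eta\ge0$. For $i,j\ge1$,
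\begin{equation}\label{eq:br}
\begin{aligned}
\alpha_{ij}&\le M_{ij}(1+\eta_j),&&\text{with equality if }\beta_{ij}>0,\\
\beta_{ij}&\ge1-N_{ij}(1+\xi_i),&&\text{with equality if }\alpha_{ij}>0,\\
\xi_i\alpha_{i0}&=\eta_j\beta_{0j}=0.
\end{aligned}
\end{equation}
If $\beta_{ij}>0$, the first line gives $\alpha_{ij}>0$. Hence $\beta_{ij}=\pos{1-N_{ij}(1+\xi_i)}\le1-N_{ij}$ in all cases.

We claim that $\xi_i\le1/(3n)$. Suppose $\xi_i>0$. Then $\sum_{j\ge1}\alpha_{ij}=1>\sum_jM_{ij}$, so $\eta_j>0$ for some $j$. For this $j$ we have $\beta_{0j}=0$, and \eqref{eq:ids} gives
\[
1=\sum_{i'\ge1}\beta_{i'j}\le1+\varepsilon_j-(1-N_{ij})+\beta_{ij}.
\]
Thus $\beta_{ij}\ge1-N_{ij}-\varepsilon_j>0$. Since $\beta_{ij}=1-N_{ij}(1+\xi_i)$, we get $N_{ij}\xi_i\le\varepsilon_j$, that is, $\xi_i\le1/K_{ij}\le1/(3n)$.

By the claim and \eqref{eq:interior}, $\beta_{ij}>0$ for all $i,j\ge1$, so both inequalities in \eqref{eq:br} are tight. Summing over rows and columns and using \eqref{eq:ids}, we obtain
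\begin{equation}\label{eq:map}
\begin{aligned}
\alpha_{ij}&=M_{ij}(1+\eta_j),&\qquad\alpha_{i0}&=\bigl(1-(R\eta)_i\bigr)/r_i,\\
\beta_{ij}&=1-N_{ij}(1+\xi_i),&\beta_{0j}&=\varepsilon_j\bigl((K^T\xi)_j-1\bigr).
\end{aligned}
\end{equation}
Therefore
\begin{equation}\label{eq:lcp}
\xi,\eta\ge0,\qquad R\eta\le\mathbf1,\qquad K^T\xi\ge\mathbf1,\qquad\xi\cdot(\mathbf1-R\eta)=\eta\cdot(K^T\xi-\mathbf1)=0.
\end{equation}

In any solution of \eqref{eq:lcp}, the inequality $K^T\xi\ge\mathbf 1$ forces $\xi\ne0$, and complementarity then forces $\eta\ne0$. Normalizing the two vectors gives an equilibrium $(p,q)$ of the bimatrix game. This correspondence is a bijection, with inverse $\xi=p/(p^TKq)$ and $\eta=q/(p^TRq)$.

In particular, every solution of \eqref{eq:lcp} has $\xi_i\le1/(3n)$. By \eqref{eq:interior}, the formulas \eqref{eq:map} then define nonnegative marginals with the correct sums. They satisfy \eqref{eq:br}, so they form an equilibrium of the security game. Since \eqref{eq:map} is injective, we have the required bijection. PPAD-hardness follows from that of bimatrix games \cite{cdt}.
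\end{proof}

\section{Conclusion}

The structural theory of \cite{cb} extends to a homogeneous attacker facing any matroid defender, where an equilibrium is given by a weighted quantile of explicit indices. Among subset-closed families, matroids are exactly those that always have interchangeable equilibria. Beyond matroids, a strongly polynomial algorithm remains available as long as one player is homogeneous and the other can compute best responses in polynomial time. If both players have heterogeneous resources, the problem is PPAD-hard.

We leave the following questions open:
\begin{itemize}
\item The iteration bound in Theorem~\ref{thm:alg} has a high degree, and each iteration uses the ellipsoid method. Is there a fast combinatorial algorithm for schedules of size two?
\item For a homogeneous attacker and a defender family that has a polynomial time oracle but is not a matroid, how hard is it to find the equilibrium that is best for the defender?
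\item Is the problem tractable for a matroid defender when the attacker has a fixed number of resource types with disjoint lists?
\end{itemize}

\appendix
\section{Expected Outcomes for a Matroid Defender}\label{app}

In the setting of Theorem~\ref{thm:structure}, every equilibrium $(\alpha,\beta)$ with threshold $c$ satisfies
\begin{align*}
v_a&=k_ac+\sum_ia_i\pos{\tau_i(c)-\beta_i},\\
v_d&=\sum_i\alpha_i\bigl(U_d^u(i)+d_i\tau_i(c)\bigr)-\sum_\ell\delta_\ell G_\ell(c).
\end{align*}
The first formula follows from $v_a-k_ac=\sum_ia_i\alpha_i(\tau_i-\beta_i)$ and Observation~\ref{obs:threshold}. The second follows from $\beta\cdot y=h(y)=\tau\cdot y-V(c)$, where $y=d\circ\alpha$, and from \eqref{eq:V}.

For the equilibrium of Theorem~\ref{thm:structure}(iii), equation \eqref{eq:beta} holds for every $\ell$. Hence
\[
v_a=k_ac^*+\sum_\ell a_\ell\bigl(G_\ell(c^*)-G_{\ell-1}(c^*)\bigr).
\]
By Lemma~\ref{lem:index}, both payoffs at this equilibrium are explicit functions of the indices and the game parameters.

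\end{document}
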